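\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bff}{\mathbf f}
\newcommand{\one}{\mathbf 1}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1 \mid #2\big\}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}
\newcommand{\cran}{\overline{\ran}\,}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
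\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily Compositions and Averages of Finitely Many Resolvents:\\
A Classification of Fixed Point Sets and\\
Byrne's Question for Three or More Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Wang and Bauschke proved that the fixed point set of an average of two resolvents is a translate of the fixed point set of a composition of two scaled resolvents. We determine all identities of this kind. To each expression built from finitely many scaled resolvents by compositions and convex combinations we attach a labelled Markov chain. Two expressions in the same operators always have fixed point sets that are translates of each other if and only if their chains can be lumped to the same chain. If this finite test fails, then the two fixed point sets can be given any two bounded closed convex shapes, already with proximal mappings. A parallel classification holds for projections. In Euclidean spaces we describe exactly which families of sets arise from inequivalent projection expressions: the only constraints come from the recession cone. In particular, for three or more convex sets, no finite collection of relaxed periodic projection methods determines the location, the shape, or the existence of least squares solutions.
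\end{abstract}

\section{Introduction}

In this paper $\HH$ denotes a real Hilbert space, $m\geq2$ is an integer, and $I:=\{1,\dots,m\}$. We consider families $\bA=(A_i)_{i\in I}$ of maximal monotone operators on $\HH$ and their scaled resolvents $J_{\gamma A_i}:=(\Id+\gamma A_i)^{-1}$, where $\gamma>0$. Given $\lambda_i>0$ with $\sum_i\lambda_i=1$, the \emph{average} is
\[
T^\lambda:=\lambda_1J_{A_1}+\dots+\lambda_mJ_{A_m}.
\]
If $A_i$ is the normal cone operator of a nonempty closed convex set $C_i$, then $J_{\gamma A_i}$ is the projection $P_{C_i}$. The fixed points of $T^\lambda$ are then the \emph{least squares solutions}, i.e., the minimizers of $\sum_i\lambda_id_{C_i}^2$.

For $m=2$, Wang and Bauschke \cite[Theorem~3.8]{WB}, building on \cite{BCR}, proved that
\begin{equation}\label{e:WB}
\Fix(\lambda_1J_{A_1}+\lambda_2J_{A_2})\quad\text{is a translate of}\quad
\Fix(J_{A_2/\lambda_1}J_{A_1/\lambda_2}).
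\end{equation}
For two sets, this answers Byrne's question \cite[Section~8.3.2]{Byrne} whether least squares solutions can be recovered from the limit cycles of periodic projections. They left the case $m\geq3$ open.

The closest later work is by Bauschke, Wang and Wylie \cite{BWW}. They described $\Fix T^\lambda$ for every $m$ by a system in $\HH^m$, and remarked that there seems to be no simple link with compositions in $\HH$ when $m\ge3$. Baillon, Combettes and Cominetti showed that cycles have no variational characterization \cite{BCC12}, and that under suitable hypotheses under-relaxed cycles approach fixed points of the average as the relaxation parameter tends to zero \cite{BCC14}. Examples in \cite{DePierro} and \cite[Example~2.4]{BCC14} show that cycles and least squares solutions need not exist together. The cycles belonging to one fixed order are studied in \cite{ABRW,Alwadani}, and least squares problems attached to graph splitting methods in \cite{CLT}.

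\emph{Our aim is to find every relation of the type \eqref{e:WB}, for any number of operators and any expressions built from their resolvents by composing and averaging, and to describe what remains true when there is no such relation.}

We call these expressions \emph{schemes}. They may have any length, and may use an operator many times with different scalings. We define \emph{equivalence} of schemes by a finite test on their coefficients, and prove the following.
\begin{enumerate}
\item If $\dim\HH\geq2$, then two schemes are equivalent if and only if their fixed point sets are translates of each other for every $\bA$. The translation is explicit. For projections and $\dim\HH\ge3$, the same holds with a variant of the test (Theorems~\ref{t:translate} and \ref{t:main}). Relation \eqref{e:WB} is the smallest instance.
\item The fixed point sets of finitely many pairwise inequivalent schemes can be prescribed independently, up to translation, to be any nonempty bounded closed convex sets. This takes one extra dimension for proximal mappings and two for projections (Theorem~\ref{t:realize}).
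\item For projections in Euclidean spaces we characterize all families that occur, with unbounded and empty members allowed. The nonempty members must share a recession cone, and this cone cannot be a linear subspace if some member is empty. There is no other restriction (Theorem~\ref{t:complete}).
\end{enumerate}
For two sets, all schemes turn out to be equivalent. For three or more sets, no composition of relaxed projections is equivalent to the average, and Byrne's question, as read in \cite{WB}, has a negative answer (Theorem~\ref{t:byrne}).

Several ideas are borrowed. The test is lumpability of Markov chains \cite{KS}, also known as probabilistic bisimulation \cite{LS}, and its variant for projections resembles weak bisimulation \cite{BaH}. The perturbation argument of Section~\ref{s:sep} adapts to convex functions and sets the principle that rigid patterns of synchrony in coupled cell networks are balanced; see Golubitsky, Stewart and T\"or\"ok \cite{GST} and Stewart \cite{Stewart}. Convex hulls of points on a cylinder were used to control cycles in \cite{CRW}. The Br\'ezis--Haraux theorem was applied to compositions and averages in \cite{BMMW}; see also \cite{BM}.

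Section~\ref{s:facts} lists the facts we need. Section~\ref{s:res} treats resolvents and proves the positive results. Section~\ref{s:conv} proves the converses by constructing convex functions and sets. Section~\ref{s:ex} returns to Byrne's question and gives examples.

For notation we follow \cite{BC,Rock}. The proper lower semicontinuous convex functions on $\HH$ form the class $\Gamma(\HH)$, and $\iota_C$, $N_C$ are the indicator function and the normal cone operator of $C$. We write $\ri$ for the relative interior, $\rec$ for the recession cone, and $Z^\ominus:=\menge{v}{\sup_{z\in Z}\scal{v}{z}\le0}$. For a finite set $V$, a matrix $Q=(q_{kl})\in\RR^{V\times V}$ acts on $\HH^V$ by $(Qx)_k=\sum_lq_{kl}x_l$. The element of $\HH^V$ with all entries equal to $h$ is $h\one$.

\section{Auxiliary facts}\label{s:facts}

\begin{fact}\label{f:mono} \emph{(See \cite[Chapters 20--23]{BC} and \cite[Theorem~12.41]{RW}.)}
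Let $A$ be maximal monotone. Then $J_A$ is everywhere defined and nonexpansive, and the sets $A^{-1}u$ and $\cran A$ are closed and convex. If $\dim\HH<\infty$, then $\ri\cran A\subseteq\ran A$.
\end{fact}

\begin{fact}[Br\'ezis--Haraux \cite{BrH}; see also {\cite[Chapter~25]{BC}}]\label{f:BH}
Let $A$ be maximal monotone. Let $M\colon\HH\to\HH$ be continuous and linear with $\scal{Mx}{x}\geq\beta\|Mx\|^2$ for some $\beta>0$ and all $x$. Then $A+M$ is maximal monotone and $\cran(A+M)=\overline{\ran A+\ran M}$.
\end{fact}

\begin{fact}\label{f:rock} \emph{(See \cite[Corollaries 9.8.1 and 14.2.1, Theorem 11.6]{Rock}.)}
The following hold in $\RR^d$.
\begin{enumerate}
\item The convex hull of finitely many nonempty closed convex sets with a common recession cone is closed.
\item If $K$ is nonempty, closed and convex, then $\rec K$ is the polar of the barrier cone of $K$. Hence $\scal{w}{\cdot}$ is bounded above on $K$ for every $w\in\ri\big((\rec K)^\ominus\big)$.
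\item If $Z$ is convex and $0\in Z\smallsetminus\ri Z$, then some $v\in Z^\ominus$ satisfies $-v\notin Z^\ominus$.
\end{enumerate}
\end{fact}

A matrix $Q\in\RR^{V\times V}$ is a \emph{generator} if its rows sum to zero and $q_{kl}\geq0$ for $k\ne l$. We write $k\to l$ if $k\neq l$ and $q_{kl}>0$. The generator is \emph{irreducible} if this directed graph is strongly connected.

\begin{fact}[Perron--Frobenius]\label{f:PF}
An irreducible generator $Q$ has rank $|V|-1$. There is a unique $\pi\in\RR^V$ with $\pi^{\mathsf T}Q=0$ and $\sum_k\pi_k=1$, and every $\pi_k$ is positive.
\end{fact}

\begin{fact}\label{f:oval} \emph{(See \cite[Section~2.5]{Schneider}.)}
Let $\sigma\colon\RR^2\to\RR$ be positively homogeneous and $C^\infty$ off the origin. Suppose that $\psi(\theta):=\sigma(\cos\theta,\sin\theta)$ satisfies $\psi+\psi''>0$. Then $\sigma$ is the support function of a compact convex set $D$, which we call an \emph{oval}. The gradient $\nabla\sigma$ maps the unit circle bijectively onto the boundary of $D$. For $u\neq0$, we have $u\in N_Dx$ if and only if $x=\nabla\sigma(u)$.
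\end{fact}

We also use that a $C^1$ mapping from an open subset of $\RR^d$ to $\RR^d$ sends Lebesgue null sets to null sets, and that the zero set of a nonzero polynomial is null.

\section{Fixed points of resolvent schemes}\label{s:res}

\subsection{Schemes and their inclusion problems}

\begin{definition}
A \emph{scheme} $T$ consists of a set $V=\{1,\dots,n\}$, a surjection $V\to I\colon k\mapsto i_k$, numbers $\gamma_k>0$ for $k\in V$, and numbers $a_{kl}\geq0$ for $0\leq l<k\leq n+1$. We require that $\sum_{l<k}a_{kl}=1$ for $1\le k\le n+1$, and that for each $l\in V$ there is $k>l$ with $a_{kl}>0$. Given $\bA$ and $z\in\HH$, put $x_0(z):=z$ and
\begin{equation}\label{e:scheme}
x_k(z):=J_{\gamma_kA_{i_k}}\Big(\sum_{l=0}^{k-1}a_{kl}x_l(z)\Big)\quad(k\in V),\qquad
T_{\bA}z:=\sum_{l=0}^na_{n+1,l}\,x_l(z).
\end{equation}
If $z\in\Fix T_\bA$, we call $(x_k(z))_{0\le k\le n}$ a \emph{cycle}. We write $T_\bff$ when $A_i=\partial f_i$ with $f_i\in\Gamma(\HH)$, and $T_\bC$ when $A_i=N_{C_i}$ with $C_i$ nonempty, closed and convex.
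\end{definition}

Consider any expression that is formed from $\Id$ and scaled resolvents by compositions and convex combinations with positive coefficients, and in which every $A_i$ occurs. Numbering its resolvents in an order of evaluation turns it into a scheme.

\begin{definition}
A \emph{network} is an irreducible generator $Q$ on a finite set $V$ of \emph{nodes}, together with a surjection $V\to I\colon k\mapsto i_k$. We call $i_k$ the \emph{label} of $k$. With $\pi$ as in Fact~\ref{f:PF}, the \emph{weights} of $Q$ are $\nu_i:=\sum_{i_k=i}\pi_k$. Its \emph{solution set} is
\[
S(Q,\bA):=\menge{x\in\HH^V}{(\forall k\in V)\ (Qx)_k\in A_{i_k}x_k}.
\]
The symbols $S(Q,\bff)$ and $S(Q,\bC)$ are understood as above.
\end{definition}

For a scheme $T$, set $a_{kl}:=0$ when $l\geq k$. Since $a_{n+1,n}>0$, we have $a_{n+1,0}<1$. For $k,l\in V$, define
\begin{equation}\label{e:QT}
c_l:=\frac{a_{n+1,l}}{1-a_{n+1,0}},\qquad
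q_{kl}:=\frac{a_{kl}+a_{k0}c_l-\delta_{kl}}{\gamma_k},\qquad Q_T:=(q_{kl}),
\end{equation}
where $\delta_{kl}$ is the Kronecker symbol.

\begin{proposition}\label{p:net}
$Q_T$ is a network, and $L_T\colon x\mapsto\sum_{l\in V}c_lx_l$ is a bijection from $S(Q_T,\bA)$ onto $\Fix T_\bA$, with inverse $z\mapsto(x_k(z))_{k\in V}$.
\end{proposition}

\begin{proof}
Since $\sum_lc_l=1$, the matrix $Q_T$ is a generator. If $a_{k0}=0$, then $k\to l$ for some $l<k$. So from every node we can reach a node $k$ with $a_{k0}>0$, and from there every node $l$ with $c_l>0$. If $c_l=0$, then $k\to l$ for some $k>l$. By downward induction on $l$, every node is reached. Thus $Q_T$ is irreducible.

For $x\in\HH^V$ and $x_0:=L_Tx$, \eqref{e:QT} gives
\begin{equation}\label{e:input}
x_k+\gamma_k(Q_Tx)_k=\sum_{l=0}^{k-1}a_{kl}x_l\quad(k\in V),\qquad
x_0=\sum_{l=0}^na_{n+1,l}\,x_l.
\end{equation}
Hence $x\in S(Q_T,\bA)$ if and only if $x_k=x_k(x_0)$ for all $k$, and in that case $T_\bA x_0=x_0$. Conversely, if $T_\bA z=z$, then $x:=(x_k(z))_{k\in V}$ satisfies $L_Tx=z$, and so $x\in S(Q_T,\bA)$.
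\end{proof}

The \emph{weights} of $T$ are those of $Q_T$. The average $T^\lambda$ has $V=I$ and $q_{kl}=\lambda_l-\delta_{kl}$, and its weights are the $\lambda_i$. For this scheme, Proposition~\ref{p:net} is the bijection of \cite[Theorem~2.1]{BWW}.

\subsection{Structure of solution sets}

Given a network $Q$, we equip $\HH^V$ with the inner product $\scal{x}{y}_\pi:=\sum_k\pi_k\scal{x_k}{y_k}$. From $2\scal{d_l-d_k}{d_k}=\|d_l\|^2-\|d_k\|^2-\|d_l-d_k\|^2$ and $\pi^{\mathsf T}Q=0$ we obtain
\begin{equation}\label{e:energy}
\scal{Qd}{d}_\pi=-\frac12\sum_{k\neq l}\pi_kq_{kl}\|d_l-d_k\|^2\leq0 .
\end{equation}
By irreducibility, $\scal{Qd}{d}_\pi=0$ only if $d=h\one$ for some $h\in\HH$. Set
\[
Z(Q,\bA):=\sum_{i\in I}\nu_i\,\cran A_i .
\]

\begin{theorem}\label{t:structure}
Let $x\in S(Q,\bA)$, $u:=Qx$, $Z:=Z(Q,\bA)$, and let $K$ be the closed convex set $\bigcap_{k}(A_{i_k}^{-1}u_k-x_k)$.
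\begin{enumerate}
\item $S(Q,\bA)=\menge{x+h\one}{h\in K}$. If $Q=Q_T$, then $\Fix T_\bA=L_Tx+K$.
\item $\rec K=Z^\ominus$.
\item If $\dim\HH<\infty$ and $\rec K$ is a linear subspace, then $S(Q',\bA)\neq\varnothing$ for every network $Q'$ with $Z(Q',\bA)=Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i). If $x+d$ is also a solution, then $\scal{Qd}{d}_\pi\geq0$ by monotonicity, so $d=h\one$ by \eqref{e:energy}. As $Q(x+h\one)=u$, the point $x+h\one$ is a solution exactly when $h\in K$. The second claim follows from Proposition~\ref{p:net}.

(ii). Let $s_i$ be the support function of $\ran A_i$. Then $s_{i_k}(v)\geq\scal{v}{u_k}$ for all $v$ and $k$. By maximality, $u_k\in A_{i_k}(x_k+tv)$ for all $t\geq0$ if and only if
\[
\scal{x_k+tv-x'}{u_k-u'}\geq0\quad\text{whenever $t\geq0$ and $u'\in A_{i_k}x'$}.
\]
This holds at $t=0$, so it holds for all $t\ge0$ exactly when $s_{i_k}(v)=\scal{v}{u_k}$. Since $\sum_k\pi_ku_k=0$, these equalities hold for all $k$ if and only if $\sum_k\pi_ks_{i_k}(v)\leq0$, that is, $v\in Z^\ominus$.

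(iii). The sets $\cran A_i$ are convex, so $0=\sum_k\pi_ku_k\in Z$. By (ii) and Fact~\ref{f:rock}(iii), $0\in\ri Z$. Let $V'$ and $\pi'$ belong to $Q'$. The Cauchy--Schwarz inequality and \eqref{e:energy} give
\[
\|Q'd\|_{\pi'}^2\leq2\max_k|q'_{kk}|\,\scal{-Q'd}{d}_{\pi'} .
\]
Thus Fact~\ref{f:BH} applies to $-Q'$ and the maximal monotone operator $\mathcal A\colon y\mapsto\prod_kA_{i_k}y_k$ on $\HH^{V'}$. By Fact~\ref{f:PF}, $\ran Q'$ is the kernel of the linear surjection $\Lambda\colon y\mapsto\sum_k\pi'_ky_k$. Therefore
\[
\cran(\mathcal A-Q')=\overline{\ran\mathcal A+\ker\Lambda}
=\Lambda^{-1}\big(\overline{\Lambda(\ran\mathcal A)}\big)=\Lambda^{-1}(\overline Z).
\]
The relative interior of this set is $\Lambda^{-1}(\ri Z)$, which contains $0$. By Fact~\ref{f:mono}, $0\in\ran(\mathcal A-Q')$.
\end{proof}

\begin{corollary}\label{c:rec}
Let $T,T'$ be schemes with $\Fix T_\bA\neq\varnothing$. Suppose that they have the same weights, or that every $A_i$ is a normal cone operator.
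\begin{enumerate}
\item If $\Fix T'_\bA\neq\varnothing$, then $\rec\Fix T'_\bA=\rec\Fix T_\bA$.
\item If $\dim\HH<\infty$ and $\rec\Fix T_\bA$ is a linear subspace, then $\Fix T'_\bA\neq\varnothing$.
\end{enumerate}
\end{corollary}

\begin{proof}
The range of a normal cone operator is a cone. So $Z(Q_T,\bA)=Z(Q_{T'},\bA)$ in both cases, and Theorem~\ref{t:structure} applies.
\end{proof}

\subsection{Relationship between equivalent schemes}

The \emph{union} of networks $Q_1,\dots,Q_r$ on node sets $V_1,\dots,V_r$ is the block diagonal generator $(q_{kl})$ that they define on the disjoint union $W$ of the $V_j$. For $k\in W$ and $B\subseteq W$, put $q_{kB}:=\sum_{l\in B}q_{kl}$.

\begin{definition}\label{d:equiv}
A partition $\Pi$ of $W$ is \emph{balanced} if any two nodes $k,l$ in the same block satisfy
\[
i_k=i_l\qquad\text{and}\qquad(\forall B\in\Pi)\quad q_{kB}=q_{lB}.
\]
Two networks, on $V$ and $V'$, are \emph{equivalent} if their union has a balanced partition in which some block meets both $V$ and $V'$. Two schemes are \emph{equivalent} if their networks are.
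\end{definition}

\begin{remark}\label{r:blocks}
(i). In such a partition, every block meets both $V$ and $V'$. Indeed, let $k\in V$ and $k'\in V'$ share a block, and let $k\to l$ with $l$ in another block $B$. Then $q_{k'B}=q_{kB}>0$, so $B$ meets $V'$. Now use irreducibility and symmetry.

(ii). Equivalence can be tested in finitely many steps. Start with the partition by labels, and keep splitting blocks according to the vectors $(q_{kB})_B$. Every balanced partition refines each partition so obtained. The process therefore stops at the coarsest balanced partition.
\end{remark}

\begin{theorem}\label{t:translate}
Let the networks $Q$ on $V$ and $Q'$ on $V'$ be equivalent. For each $k\in V'$, choose $\tau(k)\in V$ in the block of $k$.
\begin{enumerate}
\item For every $\bA$, the mapping $x\mapsto(x_{\tau(k)})_{k\in V'}$ is a bijection from $S(Q,\bA)$ onto $S(Q',\bA)$.
\item Suppose that $Q=Q_T$ and $Q'=Q_{T'}$, and let $c'_k$ be the coefficients \eqref{e:QT} of $T'$. Then
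\begin{equation}\label{e:map}
\Fix T_\bA\to\Fix T'_\bA\colon z\mapsto\sum_{k\in V'}c'_k\,x_{\tau(k)}(z)
\end{equation}
is a bijection, and it is the restriction of a translation.
\end{enumerate}
\end{theorem}

\begin{proof}
(i). Let $U$ be the closed subspace of those $y\in\HH^V$ that are constant on $B\cap V$ for every block $B$. We first show that $S(Q,\bA)\subseteq U$. Take $\gamma>0$ so small that $\Id+\gamma Q$ is a stochastic matrix, and define
\begin{equation}\label{e:G}
(Gy)_k:=J_{\gamma A_{i_k}}\big(y_k+\gamma(Qy)_k\big).
\end{equation}
Then $\Fix G=S(Q,\bA)$. By convexity of $\|\cdot\|^2$ and $\pi^{\mathsf T}Q=0$, the mapping $G$ is nonexpansive for $\|\cdot\|_\pi$. Since the partition is balanced, $G(U)\subseteq U$.

Let $x\in\Fix G$, and let $y$ be the point of $U$ nearest to $x$. Then $Gy\in U$ and $\|Gy-x\|_\pi\leq\|y-x\|_\pi$, so $Gy=y$. By Theorem~\ref{t:structure}(i), $x=y+h\one\in U$.

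Now put $x'_k:=x_{\tau(k)}$. Balance gives $(Q'x')_k=(Qx)_{\tau(k)}\in A_{i_k}x'_k$, so $x'\in S(Q',\bA)$. Exchanging the roles of the two networks yields the inverse mapping.

(ii). By (i) and Proposition~\ref{p:net}, \eqref{e:map} is a bijection. If $x\in S(Q,\bA)$ and $K$ is as in Theorem~\ref{t:structure}, it sends $L_Tx+h$ to $L_{T'}x'+h$ for every $h\in K$.
\end{proof}

\section{Fixed points of proximal and projection schemes}\label{s:conv}

\subsection{Reduced networks}

Projections satisfy more identities than general resolvents, because they ignore scaling and fix their ranges pointwise. We adjust the test accordingly.

Call a node $k$ \emph{idle} if $i_l=i_k$ whenever $k\to l$. To \emph{eliminate} an idle node $k$ is to pass to the matrix
\[
\tilde q_{jl}:=q_{jl}+q_{jk}q_{kl}/|q_{kk}|\qquad(j,l\in V\smallsetminus\{k\}).
\]
This is an irreducible generator, and every label still occurs, so it is a network. The \emph{reduced network} $\widetilde Q_T$ of a scheme $T$ is obtained from $Q_T$ by repeatedly eliminating the first idle node until none is left.

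\begin{definition}
Two schemes are \emph{projectively equivalent} if their reduced networks become equivalent after each row is multiplied by a suitable positive number.
\end{definition}

\begin{proposition}\label{p:proj}
\begin{enumerate}
\item Restriction of coordinates is a bijection from $S(Q_T,\bC)$ onto $S(\widetilde Q_T,\bC)$. Its inverse gives each eliminated coordinate as a convex combination of remaining coordinates with the same label. The coefficients depend only on $T$.
\item If $T$ and $T'$ are projectively equivalent, then $\Fix T'_\bC$ is a translate of $\Fix T_\bC$ for every $\bC$. The cycles of $T'_\bC$ are the images of those of $T_\bC$ under a linear mapping that does not depend on $\bC$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i). It suffices to consider the elimination of one idle node $k$. If $x_l\in C_{i_l}$ for all $l\neq k$, then $y:=\sum_{l\neq k}q_{kl}x_l/|q_{kk}|$ lies in $C_{i_k}$. The inclusion at $k$ reads $x_k=P_{C_{i_k}}y$, that is, $x_k=y$. Substituting this in the other inclusions gives the inclusions for $(\tilde q_{jl})$.

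(ii). Multiplying the rows of a network by positive numbers does not change its solution set for $\bC$. So (i) and Theorem~\ref{t:translate}(i) give a linear mapping, independent of $\bC$, that takes $S(Q_T,\bC)$ bijectively onto $S(Q_{T'},\bC)$ and sends $h\one$ to $h\one$. Conclude as in Theorem~\ref{t:translate}(ii).
\end{proof}

\subsection{Separation of nodes}\label{s:sep}

In this subsection $Q$ is the union, on $W$, of finitely many networks. Its solution set is defined as for a network, and it is the product of their solution sets. For $\xi=(\xi_k)_{k\in W}$, let $\Pi(\xi)$ be the partition of $W$ into the level sets of $k\mapsto(i_k,\xi_k)$. For a block $B$, we write $i_B$ and $\xi_B$ for the common values on $B$.

\begin{lemma}\label{l:sepf}
There are smooth strictly convex functions $g_i\colon\RR\to\RR$ and $\xi\in\RR^W$ such that $(Q\xi)_k=g_{i_k}'(\xi_k)$ for all $k$, and $\Pi(\xi)$ is balanced.
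\end{lemma}

\begin{proof}
Consider all families $(g_i)_{i\in I}$ of $C^\infty$ functions with $\inf g_i''>0$. For such a family, the mapping $F\colon t\mapsto(g_{i_k}'(t_k))_k-Qt$ is continuous. By \eqref{e:energy} it is strongly monotone on $\RR^W$, equipped with the sum of the inner products of the networks. Hence it has a unique zero $\xi$. Fix a family for which $\Pi:=\Pi(\xi)$ has as many blocks as possible.

For $B\in\Pi$, choose $\chi_B\in C_c^\infty(\RR)$ equal to $1$ near $\xi_B$ and to $0$ near $\xi_{B'}$ for all other blocks $B'$ with the same label. For $b\in\RR^\Pi$, put
\[
g_i^b(t):=g_i(t)+\sum_{i_B=i}b_B\,t\,\chi_B(t).
\]
For small $b$ this is again a family of the kind considered. Let $\xi^b$ be the corresponding zero. Since $F(\xi^b)=O(\|b\|)$, strong monotonicity gives $\xi^b\to\xi$ as $b\to0$. So for small $b$, the partition $\Pi(\xi^b)$ refines $\Pi$, and by maximality it equals $\Pi$.

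For $y\in\RR^\Pi$, let $u_k(y):=\sum_Bq_{kB}y_B$. For small $b$, the vector $y^b:=(\xi^b_B)_B$ satisfies
\begin{equation}\label{e:pertf}
u_k(y^b)=g'_{i_B}(y^b_B)+b_B\qquad(B\in\Pi,\ k\in B).
\end{equation}
Thus $y^b$ lies in the subspace $Y$ on which $u_k=u_l$ for all $k,l$ that share a block. Pick $k_B\in B$ and define a smooth mapping $\Theta\colon\RR^\Pi\to\RR^\Pi$ by $\Theta(y)_B:=u_{k_B}(y)-g'_{i_B}(y_B)$. By \eqref{e:pertf}, $\Theta(Y)$ contains a neighbourhood of $0$. Hence $Y$ is not a null set, so $Y=\RR^\Pi$. This says that $\Pi$ is balanced.
\end{proof}

\begin{lemma}\label{l:sepC}
Suppose that no node is idle. Then there are ovals $D_i\subseteq\RR^2$, a vector $\xi\in(\RR^2)^W$ and numbers $\rho_k>0$ such that $0\neq(Q\xi)_k\in N_{D_{i_k}}\xi_k$ for all $k$, and $\Pi(\xi)$ is balanced for the matrix $(\rho_kq_{kl})$.
\end{lemma}

\begin{proof}
Fix distinct unit vectors $e_1,\dots,e_m\in\RR^2$. If $x_l=e_{i_l}$ for all $l$, then
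\[
\scal{(Qx)_k}{e_{i_k}}=\sum_{l\neq k}q_{kl}\big(\scal{e_{i_l}}{e_{i_k}}-1\big)<0,
\]
because $k$ is not idle. So there is $\varepsilon>0$ such that
\begin{equation}\label{e:nonzero}
\max_l\|x_l-e_{i_l}\|\leq\varepsilon\quad\Rightarrow\quad(\forall k)\ (Qx)_k\neq0.
\end{equation}
Consider all families of ovals $D_i$, with support functions $\sigma_i$, such that $D_i$ lies in the open disc of radius $\varepsilon$ about $e_i$. For such a family a solution $\xi$ exists, by Brouwer's theorem applied to \eqref{e:G} on $\prod_kD_{i_k}$. By \eqref{e:nonzero} and Fact~\ref{f:oval},
\begin{equation}\label{e:gauss}
\xi_k=\nabla\sigma_{i_k}\big((Q\xi)_k\big)\qquad(k\in W).
\end{equation}
By Theorem~\ref{t:structure}(i), $Q\xi$ is the same for all solutions, so $\xi$ is unique. Fix a family for which $\Pi:=\Pi(\xi)$ has as many blocks as possible.

Let $n_B$ be the outer unit normal of $D_{i_B}$ at $\xi_B$. Distinct blocks with the same label have distinct normals. Choose $\chi_B\in C^\infty(\RR^2\smallsetminus\{0\})$, constant on rays from the origin, equal to $1$ near $n_B$ and to $0$ near $n_{B'}$ for all other blocks $B'$ with the same label. For small $b\in(\RR^2)^\Pi$, the functions
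\[
\sigma_i^b(u):=\sigma_i(u)+\sum_{i_B=i}\chi_B(u)\scal{b_B}{u}
\]
are, by Fact~\ref{f:oval}, the support functions of another family of the kind considered. Let $\xi^b$ be its solution. Every cluster point of $\xi^b$ as $b\to0$ satisfies the hypothesis of \eqref{e:nonzero}. By continuity it satisfies \eqref{e:gauss}, and therefore equals $\xi$. Thus $\xi^b\to\xi$, and maximality gives $\Pi(\xi^b)=\Pi$ for small $b$.

For $y\in(\RR^2)^\Pi$, let $u_k(y):=\sum_Bq_{kB}y_B$. For small $b$, the vector $y^b:=(\xi_B^b)_B$ satisfies
\begin{equation}\label{e:pertC}
y_B^b=\nabla\sigma_{i_B}\big(u_k(y^b)\big)+b_B\qquad(B\in\Pi,\ k\in B).
\end{equation}
By Fact~\ref{f:oval}, the vectors $u_k(y^b)$ with $k\in B$ are positive multiples of one another. So $y^b$ lies in the set $Y$ on which $\det(u_k(y),u_l(y))=0$ for all $k,l$ that share a block.

Pick $k_B\in B$. The mapping $\Theta(y)_B:=y_B-\nabla\sigma_{i_B}(u_{k_B}(y))$ is smooth on the open set $\Omega$ where no $u_k$ vanishes. By \eqref{e:pertC}, $\Theta(Y\cap\Omega)$ contains a neighbourhood of $0$. Hence $Y$ is not a null set, and the polynomials defining $Y$ vanish identically.

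Take $y_B=(1,0)$, $y_{B'}=(0,1)$, and all other entries zero. We get $q_{kB}q_{lB'}=q_{kB'}q_{lB}$ whenever $k,l$ share a block. So the rows $(q_{kB})_B$ and $(q_{lB})_B$ are linearly dependent. Since $(Q\xi)_k$ and $(Q\xi)_l$ are nonzero and point in the same direction, the numbers $\rho_k:=1/\|(Q\xi)_k\|$ satisfy $\rho_kq_{kB}=\rho_lq_{lB}$ for all $B$.
\end{proof}

\subsection{Prescribing the fixed point sets}

\begin{definition}\label{d:adm}
A family $(K_1,\dots,K_r)$ of closed convex subsets of a Hilbert space $X$ is \emph{admissible} if one of the following holds.
\begin{enumerate}
\item Every $K_j$ is nonempty and bounded.
\item $X$ is finite-dimensional and some $K_j$ is nonempty. The nonempty $K_j$ have a common recession cone $R$. If some $K_j$ is empty, then $R$ is not a linear subspace.
\end{enumerate}
\end{definition}

Let $W$ be the disjoint union of the node sets $V_1,\dots,V_r$ of $r$ networks, and write $j(k)=j$ for $k\in V_j$.

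\begin{lemma}\label{l:fibre}
Let $p_k\in\RR^2$ for $k\in W$, and let $F_i:=\conv\menge{p_k}{i_k=i}$. Suppose that each $p_k$ is a vertex of $F_{i_k}$, and that $(i_k,p_k)=(i_l,p_l)$ implies $j(k)=j(l)$. For every admissible family there are nonempty closed convex sets $M_i\subseteq F_i\times X$ with the following properties.
\begin{enumerate}
\item $\menge{h\in X}{(p_k,h)\in M_{i_k}}=K_{j(k)}$ for every $k\in W$.
\item For every $j$ and $\delta>0$ there are $h\in X$ and points $p_k'$ such that $\|p_k'-p_k\|<\delta$ and $(p_k',h)\in M_{i_k}$ for all $k\in V_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $K_1\neq\varnothing$. Put $K_j':=K_j$ if $K_j\neq\varnothing$, and $K'_j:=K_1$ otherwise. Let
\[
M_i':=\conv\bigcup_{i_k=i}\{p_k\}\times K'_{j(k)}.
\]
This set is closed. In the bounded case it is the convex hull of finitely many weakly compact convex sets, and in the other case Fact~\ref{f:rock}(i) applies. Since $p_k$ is a vertex, the fibre of $M'_{i_k}$ over $p_k$ is $K'_{j(k)}$. If no $K_j$ is empty, then $M_i:=M_i'$ works, with $p_k'=p_k$ and any $h\in K_j$.

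Suppose that some $K_j$ is empty, and take $w\in-\ri(R^\ominus)$. By Fact~\ref{f:rock}(ii), $\scal{w}{\cdot}$ is bounded below on each $K_j'$. Moreover, $\scal{w}{v}>0$ for some $v\in R$. Otherwise, for each $v\in R$, the functional $\scal{\cdot}{v}$ would attain its maximum $0$ over $R^\ominus$ at a relative interior point. It would then vanish on $R^\ominus$, so that $-v\in R^{\ominus\ominus}=R$, and $R$ would be a subspace.

Choose affine functions $\alpha_k$ with $\alpha_k(p_k)=0$ and $\alpha_k>0$ on $F_{i_k}\smallsetminus\{p_k\}$. Let $\varphi_i$ be the sum of $1/\alpha_k$ over all $k$ with $i_k=i$ and $K_{j(k)}=\varnothing$, where $1/0:=+\infty$. This function is convex and lower semicontinuous on $F_i$, and $\varphi_{i_k}(p_k)$ is finite exactly when $K_{j(k)}\neq\varnothing$. For sufficiently large $\beta$, the closed convex sets
\[
M_i:=\menge{(p,h)\in M_i'}{\varphi_i(p)\leq\scal{w}{h}+\beta}
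\]
therefore satisfy (i). They are nonempty because every label occurs in $V_1$.

It remains to check (ii) when $K_j=\varnothing$. For $k\in V_j$, choose $k^\circ\in V_1$ with the same label, and put $p_k':=(1-\theta)p_k+\theta p_{k^\circ}$ with small $\theta>0$. Then $\varphi_{i_k}(p_k')<\infty$ and $\{p'_k\}\times K_1\subseteq M'_{i_k}$. Now take $h:=h_0+sv$, with $h_0\in K_1$ and $s$ large.
\end{proof}

\begin{theorem}\label{t:realize}
Let $T^1,\dots,T^r$ be schemes.
\begin{enumerate}
\item \emph{({\bf Proximal mappings})} Suppose that no two of them are equivalent. Then there are $\zeta_1,\dots,\zeta_r\in\RR$ such that, for every Hilbert space $X$ and every admissible family in $X$, some $f_1,\dots,f_m\in\Gamma(\RR\times X)$ satisfy
\[
\Fix T^j_\bff=\{\zeta_j\}\times K_j\qquad(j=1,\dots,r).
\]
\item \emph{({\bf Projections})} Suppose that no two of them are projectively equivalent. Then there are $\zeta_1,\dots,\zeta_r\in\RR^2$ such that, for every Hilbert space $X$ and every admissible family in $X$, some nonempty closed convex sets $C_1,\dots,C_m\subseteq\RR^2\times X$ satisfy
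\[
\Fix T^j_\bC=\{\zeta_j\}\times K_j\qquad(j=1,\dots,r).
\]
If every $K_j$ is a nonempty polytope, then the $C_i$ can be taken to be polytopes.
\end{enumerate}
In both cases the cycle through $z=(\zeta_j,h)$ has the form $x_k(z)=(\xi_k,h)$, where the $\xi_k$ depend only on the schemes.
\end{theorem}

\begin{proof}
In case (i), let $Q_j:=Q_{T^j}$. Apply Lemma~\ref{l:sepf} to the union $Q$ of the $Q_j$, and put $p_k:=(\xi_k,g_{i_k}(\xi_k))$. In case (ii), let $Q_j:=\widetilde Q_{T^j}$. Apply Lemma~\ref{l:sepC} to their union $Q$, and put $g_i:=\iota_{D_i}$ and $p_k:=\xi_k$. In both cases $u:=Q\xi$ satisfies
\begin{equation}\label{e:strict}
g_{i_k}(t)>g_{i_k}(\xi_k)+\scal{u_k}{t-\xi_k}\qquad(t\neq\xi_k).
\end{equation}
In particular, $p_k$ is a vertex of $F_{i_k}$. A balanced partition remains balanced when it is restricted to two of the networks. By hypothesis, therefore, no block of $\Pi(\xi)$ meets two of the sets $V_j$. So Lemma~\ref{l:fibre} provides sets $M_i$.

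In case (ii), put $C_i:=M_i$ and $f_i:=\iota_{M_i}$. By construction, $M_i$ is a polytope if the $K_j$ are nonempty polytopes. In case (i), put
\[
f_i(t,h):=\inf\menge{s\in\RR}{((t,s),h)\in M_i}.
\]
Since $M_i$ is closed and $F_i$ is compact, this infimum is attained when finite, and $f_i\in\Gamma(\RR\times X)$. The polygon $F_i$ lies in the epigraph of $g_i$ in case (i), and in $D_i$ in case (ii). With Lemma~\ref{l:fibre}(i), we obtain in both cases
\begin{equation}\label{e:lift}
f_i(t,h)\geq g_i(t),\qquad\text{and}\qquad
f_{i_k}(\xi_k,h)=g_{i_k}(\xi_k)\ \Leftrightarrow\ h\in K_{j(k)}.
\end{equation}
Fix $j$. We claim that
\begin{equation}\label{e:claim}
S(Q_j,\bff)=\menge{\big((\xi_k,h)\big)_{k\in V_j}}{h\in K_j}.
\end{equation}
If $h\in K_j$, then \eqref{e:strict} and \eqref{e:lift} give $(u_k,0)\in\partial f_{i_k}(\xi_k,h)$ for $k\in V_j$. This proves ``$\supseteq$''.

Conversely, let $x\in S(Q_j,\bff)$ with $x_k=(t_k,h_k)$. Put $\bar x_k:=(\xi_k,0)$ and $d:=x-\bar x$, and let $\pi$ belong to $Q_j$. Given $\delta>0$, Lemma~\ref{l:fibre}(ii) yields $h\in X$ and points $t_k'$ with $\|t'_k-\xi_k\|<\delta$ such that
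\[
g_{i_k}(\xi_k)+\delta\geq f_{i_k}(t_k',h)\geq f_{i_k}(x_k)+\scal{(Q_jx)_k}{(t_k',h)-x_k}\qquad(k\in V_j).
\]
Multiply by $\pi_k$ and sum. The vector $h$ drops out because $\sum_k\pi_k(Q_jx)_k=0$. Letting $\delta\to0$ gives
\[
\sum_k\pi_k\big(f_{i_k}(x_k)-g_{i_k}(\xi_k)\big)\leq\scal{Q_jx}{d}_\pi .
\]
Subtract $\scal{Q_j\bar x}{d}_\pi$ from both sides to get
\[
\sum_k\pi_k\big(f_{i_k}(x_k)-g_{i_k}(\xi_k)-\scal{u_k}{t_k-\xi_k}\big)\leq\scal{Q_jd}{d}_\pi .
\]
Each summand on the left is nonnegative by \eqref{e:strict} and \eqref{e:lift}. The right side is nonpositive by \eqref{e:energy}. So all these quantities vanish. Now \eqref{e:strict} gives $t_k=\xi_k$, \eqref{e:lift} gives $h_k\in K_j$, and \eqref{e:energy} shows that $h_k$ does not depend on $k$. This proves \eqref{e:claim}.

The theorem follows from \eqref{e:claim} and Proposition~\ref{p:net}. In case (ii), we first restore the eliminated coordinates by Proposition~\ref{p:proj}(i).
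\end{proof}

\subsection{Classification of the relationships}

We can now state the two main results.

\begin{theorem}\label{t:main}
Let $T,T'$ be schemes, and let $\dim\HH\geq2$. The following are equivalent.
\begin{enumerate}
\item $T$ and $T'$ are equivalent.
\item For every $\bA$, the set $\Fix T'_\bA$ is a translate of $\Fix T_\bA$.
\item For every $\bff$, if $\Fix T_\bff$ is nonempty, then so is $\Fix T'_\bff$.
\item For every $\bff$, if $\Fix T_\bff$ is a singleton, then so is $\Fix T'_\bff$.
\end{enumerate}
If $\dim\HH\geq3$, then the same is true with ``projectively equivalent'' in \textup{(i)} and with families $\bC$ of nonempty closed convex sets in \textup{(ii)--(iv)}.
\end{theorem}

\begin{proof}
Theorem~\ref{t:translate} gives (i)$\Rightarrow$(ii), and (ii) clearly implies (iii) and (iv). Suppose that (i) fails. Write $\HH=\RR\times X$ with $X\ne\{0\}$. Theorem~\ref{t:realize}(i), with $K_1=\{0\}$ and $K_2$ the closed unit ball, shows that (iv) fails.

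The same theorem with $X=\RR$, $K_1=[0,+\infty)$ and $K_2=\varnothing$ shows that (iii) fails in $\RR^2$. Write $\HH=\RR^2\times X'$, and extend the functions so that they are constant along $X'$. This replaces each fixed point set by its product with $X'$, so (iii) fails in $\HH$.

For projections, argue in the same way with Proposition~\ref{p:proj}(ii) and Theorem~\ref{t:realize}(ii).
\end{proof}

\begin{theorem}\label{t:complete}
Let $T^1,\dots,T^r$ be schemes, no two of which are projectively equivalent. Let $K_1,\dots,K_r\subseteq\RR^d$ be closed convex sets, not all empty. The following are equivalent.
\begin{enumerate}
\item For some $s\geq0$ there is a family $\bC$ in $\RR^s\times\RR^d$ such that $\Fix T^j_\bC$ is a translate of $\{0\}\times K_j$ for every $j$.
\item The nonempty $K_j$ have a common recession cone, and this cone is not a linear subspace if some $K_j$ is empty.
\end{enumerate}
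When these hold, one can take $s=2$. For pairwise inequivalent schemes with common weights, the same equivalence holds with maximal monotone operators in \textup{(i)}; one can then take subdifferentials and $s=1$.
\end{theorem}

\begin{proof}
Corollary~\ref{c:rec} gives (i)$\Rightarrow$(ii), and Theorem~\ref{t:realize} gives (ii)$\Rightarrow$(i).
\end{proof}

\section{Byrne's question and examples}\label{s:ex}

When one of the schemes is the average, the test is particularly simple.

\begin{corollary}\label{c:avg}
A scheme $T$ is equivalent to $T^\lambda$ if and only if $Q_T$ satisfies
\begin{equation}\label{e:test}
\sum_{l:\,i_l=i}q_{kl}=\lambda_i\qquad\text{for every node $k$ and every label $i\neq i_k$}.
\end{equation}
It is projectively equivalent to $T^\lambda$ if and only if $\widetilde Q_T$ satisfies \eqref{e:test} after a positive scaling of its rows. In particular, when $m=2$, the set $\Fix T_\bC$ is a translate of the set of least squares solutions for every scheme $T$ and every $\bC$.
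\end{corollary}

\begin{proof}
The network of $T^\lambda$ has one node for each label and no idle node. By Remark~\ref{r:blocks}(i), the only possible partition in Definition~\ref{d:equiv} is the partition by labels. Since rows sum to zero, it is balanced exactly when \eqref{e:test} holds. For $m=2$ there is one equation for each row, and its left side is positive in $\widetilde Q_T$. It can therefore be met by scaling, and Proposition~\ref{p:proj}(ii) applies.
\end{proof}

A \emph{relaxed composition} is a scheme of the form
\begin{equation}\label{e:comp}
R_n\cdots R_2R_1,\qquad R_k=(1-\varepsilon_k)\Id+\varepsilon_kJ_{\gamma_kA_{i_k}},\qquad 0<\varepsilon_k\leq1 .
\end{equation}
Its length is arbitrary, and every label occurs at least once.

\begin{theorem}\label{t:byrne}
Let $m\geq3$. No relaxed composition is equivalent, or projectively equivalent, to $T^\lambda$. Moreover, given finitely many relaxed compositions $T^1,\dots,T^r$, there is $\zeta\in\RR^2$ for which the following hold.
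\begin{enumerate}
\item For every nonempty bounded closed convex subset $K$ of a Hilbert space $X$, there is a family $\bC$ in $\RR^2\times X$ whose set of least squares solutions is $\{\zeta\}\times K$, and for which each $T^j_\bC$ has exactly one cycle. These cycles do not depend on $K$.
\item There are two families in $\RR^3$ for which each $T^j$ has the same nonempty set of cycles, although only one of the families has a least squares solution.
\end{enumerate}
\end{theorem}

\begin{proof}
In $\RR^m$, with standard basis $(e_i)$, put $p_i:=e_i-(\lambda_1,\dots,\lambda_m)$. Then $\sum_i\lambda_ip_i=0$. Since $m\geq3$, any two of the $p_i$ are linearly independent. Let $C_i$ be the hyperplane through $p_i$ orthogonal to $p_i$. Then $P_{C_i}0=p_i$, so $(p_i)_{i\in I}\in S(Q_{T^\lambda},\bC)$.

Suppose that \eqref{e:comp} is equivalent or projectively equivalent to $T^\lambda$. By Theorem~\ref{t:translate}(i) and Proposition~\ref{p:proj}(i), it has a fixed point $y_0$ with $x_k(y_0)=p_{i_k}$ for all $k$. Put $y_k:=R_ky_{k-1}$, and extend all indices with period $n$. As $P_{C_{i_k}}y_{k-1}=p_{i_k}$, both $y_{k-1}$ and $y_k$ lie on the line $\RR p_{i_k}$. Hence $y_k=0$ whenever $i_k\neq i_{k+1}$. For two consecutive indices $k<k'$ of this kind, we obtain the contradiction
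\[
0=y_{k'}=\Big(1-\prod_{l=k+1}^{k'}(1-\varepsilon_l)\Big)p_{i_{k'}}\neq0 .
\]

Now choose a maximal subfamily of $T^1,\dots,T^r$ with no two members projectively equivalent. Apply Theorem~\ref{t:realize}(ii) to this subfamily together with $T^\lambda$. For (i), assign $K$ to $T^\lambda$ and $\{0\}$ to the other schemes. For (ii), take $X=\RR$, assign $[0,+\infty)$ to the other schemes, and assign either $[0,+\infty)$ or $\varnothing$ to $T^\lambda$. The cycles of the chosen compositions do not depend on the set assigned to $T^\lambda$. By Proposition~\ref{p:proj}(ii), the conclusions pass to the remaining compositions.
\end{proof}

Taking $X=\RR$ and $K=\{h\}$ in (i), we see that for polytopes in $\RR^3$ the given cycles do not even bound the position of the unique least squares solution. The following part of \eqref{e:WB} does hold for every $m$.

\begin{corollary}
Let $T$ be the relaxed composition \eqref{e:comp}. Suppose that the numbers $\sum_{i_k=i}\varepsilon_k\gamma_k$ are proportional to the $\lambda_i$, as they are for $T=J_{\gamma\lambda_mA_m}\cdots J_{\gamma\lambda_1A_1}$. If $\Fix T_\bA$ and $\Fix T^\lambda_\bA$ are nonempty, then they have the same recession cone. If $\dim\HH<\infty$, then one of them is nonempty and compact if and only if the other is.
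\end{corollary}

\begin{proof}
For $x\in\RR^V$, put $y_0:=L_Tx$ and $y_k:=(1-\varepsilon_k)y_{k-1}+\varepsilon_kx_k$. By \eqref{e:input}, $\varepsilon_k\gamma_k(Q_Tx)_k=y_{k-1}-y_k$ and $y_n=y_0$. Summing over $k$ shows that $\pi_k$ is proportional to $\varepsilon_k\gamma_k$. So $T$ has the weights $\lambda_i$, and Corollary~\ref{c:rec} applies.
\end{proof}

We close with four examples.

\begin{example}[two operators]
Take $m=n=2$ and $i_k=k$ in \eqref{e:comp}, and set $\kappa:=\varepsilon_1+\varepsilon_2-\varepsilon_1\varepsilon_2$. Then \eqref{e:QT} gives $q_{12}=\varepsilon_2/(\kappa\gamma_1)$ and $q_{21}=\varepsilon_1/(\kappa\gamma_2)$. So $R_2R_1$ is equivalent to $T^\lambda$ if and only if
\[
\gamma_1=\frac{\varepsilon_2}{\kappa\lambda_2},\qquad\gamma_2=\frac{\varepsilon_1}{\kappa\lambda_1}.
\]
For $\varepsilon_1=\varepsilon_2=1$ we recover \eqref{e:WB}, and \eqref{e:map} becomes the mapping $z\mapsto\lambda_1J_{A_1/\lambda_2}z+\lambda_2z$ of \cite[Theorem~3.8]{WB}. By Theorem~\ref{t:main}, no other scaling works. In particular, Theorem~\ref{t:realize}(i) shows that $\Fix T^\lambda$ cannot be recovered from the cycles of $J_{A_2}J_{A_1}$, as the examples in \cite{WB} suggested.
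\end{example}

\begin{example}[identities for every $m$]
Put $\mu_i:=1-\lambda_i$, and consider
\[
T:=\Big(\sum_{i\geq2}\frac{\lambda_i}{\mu_1}J_{A_i}\Big)\big(\mu_1\Id+\lambda_1J_{A_1/\mu_1}\big),\qquad
T':=\sum_{i\in I}\lambda_iJ_{A_i/\mu_i}\Big(\sum_{j\neq i}\frac{\lambda_j}{\mu_i}J_{A_j}\Big).
\]
Both satisfy \eqref{e:test}. By Theorem~\ref{t:translate}, $\mu_1\Id+\lambda_1J_{A_1/\mu_1}$ acts on $\Fix T_\bA$ as a translation onto $\Fix T^\lambda_\bA$, and $\Fix T'_\bA=\Fix T^\lambda_\bA$.
\end{example}

\begin{example}[existence and order]
Let $m\geq3$, and take one composition of the $m$ projections for each of the $(m-1)!$ cyclic orders. Their networks are distinct directed cycles on $I$, so no two are projectively equivalent. Add $T^\lambda$ to this list, and select any nonempty sublist. Apply Theorem~\ref{t:realize}(ii) with $K_j=[0,+\infty)$ for the selected schemes and $K_j=\varnothing$ for the others. We obtain $m$ closed convex sets in $\RR^3$ for which exactly the selected schemes have fixed points. Thus the dependence on the order reported in \cite{DePierro} can follow any pattern.
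\end{example}

\begin{example}[all unrelaxed compositions at once]
Without relaxation, an elementary planar example already shows that cycles do not locate the least squares solution. Let $m\geq3$, and choose $s,t\geq3$ with $\lambda_2s=(\lambda_3+\dots+\lambda_m)t$. For $\theta\in[0,1]$, put
\[
C_1:=\conv\{(-1,0),(1,0),(0,\theta)\},\quad C_2:=\{(-s,2)\},\quad C_3=\dots=C_m:=\{(t,2)\}.
\]
Then $P_{C_1}(-s,2)=(-1,0)$ and $P_{C_1}(t,2)=(1,0)$. So every composition of these projections, other than a power of $P_{C_1}$, has a unique cycle, and this cycle does not depend on $\theta$. On the other hand, the solution of the network of $T^\lambda$ has $x_1=P_{C_1}(0,2)=(0,\theta)$. The least squares solution is therefore $(0,\lambda_1\theta+2(1-\lambda_1))$.
\end{example}

\begin{remark}
Theorem~\ref{t:byrne}(i) does not extend to arbitrary infinite families of relaxed compositions. For equal weights and bounded sets, a unique least squares solution is the weak limit of under-relaxed cycles as the relaxation parameter tends to zero \cite[Proposition~2.3 and Theorem~2.8]{BCC14}. We have not treated schemes with negative coefficients, such as those involving reflections, nor the classification for projections in the plane, nor the analogue of Theorem~\ref{t:complete} for unbounded sets in infinite dimensions.
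\end{remark}

\end{document}
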